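\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{prot}{Protocol}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bp}{\bm{\psi}}
\newcommand{\kk}[1]{|#1\rangle\!\rangle}
\begin{document}

\title{The Capacity of One-Round Private Information Retrieval for Quantum Messages from Unentangled Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the visible setting of quantum private information retrieval (QPIR), $n$ servers know the descriptions of $f$ pure states of dimension $d$, and a user wants one of the states without telling any server which. We ask whether the servers have to be entangled. Our results concern one-round protocols with classical queries, and the asymptotic ones fix $n,f$ and let $d\to\infty$.
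First, without entanglement the optimal download at fidelity $F$ is $(F+o(1))f\log d$ qubits, even with unlimited shared randomness and upload. The capacity is therefore $1/f$ for every $n$, as if there were only one server. Two entangled servers achieve rate $1/3$ for every $f$.
Second, for two servers and fidelity $1/2$ there is a threshold at half an ebit per message qubit. Below it the download grows linearly in $f$, and at it $\log d+2$ qubits suffice.
Finally, exact retrieval from unentangled servers needs $f\log d$ qubits in every dimension, even if finite classical answers are free.
\end{abstract}

\section{Introduction}

\subsection{Backgrounds: PIR with multiple servers}

\subsubsection{PIR for classical messages}
Private information retrieval (PIR) lets a user obtain one of $f$ messages while hiding its index. With one classical server, the user must download everything, but replication on non-communicating servers removes this cost \cite{CGKS98}. The capacity is the best ratio of message size to download size for long messages. Sun and Jafar \cite{SJ17} showed that it is $(1-n^{-1})/(1-n^{-f})$ for $n\ge2$ servers. Song and Hayashi \cite{SH19} showed that it is $1$ when the servers are entangled and answer with quantum systems. For classical messages, then, entanglement gains less than a factor of two.

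\subsubsection{QPIR for quantum messages}
Song and Hayashi \cite{SH21} introduced PIR in which the messages are quantum states. In their \emph{visible} setting the servers hold descriptions of the states. They proved that the trivial solution, downloading all $f\log d$ qubits, is optimal for one server and one round; see \cite{SLH23} for further one-server results. They also gave two-server protocols with classical queries whose download does not depend on $f$. For general pure states this download is $4d^d\log d$ qubits on average. The later protocols of Hayashi and Song \cite{HS22} reduce it, but for general states they still download $\Omega(d)$ qubits.

In these two-server protocols the servers act on halves of entangled states. We know of no lower bound that explains why, and of no earlier multi-server converse for the visible setting. The one-server proof does not extend: it uses only basis states, and for basis states classical multi-server PIR is available.

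\subsubsection{Entanglement in simultaneous communication}
Gavinsky, Kempe, Regev, and de Wolf \cite{GKRW06} showed that shared entanglement can be much stronger than shared randomness when two players with separate inputs send messages to a referee. In PIR all servers know the same data, and the user may correlate their queries arbitrarily, so a different argument is needed.

\subsection{Contribution: the role of entanglement among servers}

We ask \emph{whether replication helps at all for quantum messages when the servers are not entangled, and how much entanglement it takes to make it help}. We keep the model of the two-server protocols of \cite{SH21}: the visible setting, classical queries, and one round. Our lower bounds require neither server secrecy nor any bound on the upload. Table~\ref{tab:cap} compares the capacities.

\begin{table}[t]
\centering
\caption{One-round capacity with $n\ge2$ servers and $f$ messages}
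\label{tab:cap}
\begin{tabular}{|c|c|c|c|}
\hline
Messages & Servers & Capacity & Ref.\\ \hline
Classical & Classical & $\frac{1-n^{-1}}{1-n^{-f}}$ & \cite{SJ17}\\
Classical & Entangled & $1$ & \cite{SH19}\\
Quantum (visible) & Unentangled & $1/f$ & Cor.~\ref{co:cap}\\
Quantum (visible) & Entangled & $\ge 1/3$ & Thm.~\ref{th:third}\\ \hline
\end{tabular}
\end{table}

\subsubsection{Optimality of trivial solution for unentangled servers}
For fixed $n$ and $f$, fidelity $F$ requires a download of $fF\log d-O(\sqrt{\log d})$ qubits (Theorem~\ref{th:sep}). The leading term is attained by downloading everything with probability $F$.

The proof runs the protocol $t$ times with the same messages and queries. Unlike copies of a classical message, $t$ copies of a random pure state carry about $t\log(d/t)$ bits. We show that for a suitable $t$ this information is almost additive over unentangled servers. Hence the servers cannot hide it in the correlations between their answers, which is how classical PIR works.

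\subsubsection{Exact retrieval}
If the output must be exact with certainty, unentangled servers have to send $f\log d$ qubits for every $d\ge2$ (Theorem~\ref{th:exact}). This remains true when finite classical answers are free, and when the messages are restricted to real states or to any infinite set of qubit states. In contrast, one ebit allows exact retrieval of a real qubit state with a download of two qubits \cite[Protocol~1]{HS22}.

\subsubsection{Threshold at half an ebit per qubit}
For fixed $f$ and $\delta>0$, two servers with $(1/2-\delta)\log d$ ebits must send $(\delta f-1-o(1))\log d$ qubits to reach fidelity $1/2$. With $\frac12\log d+1$ ebits, $\log d+2$ qubits are enough for every $f$ (Theorems~\ref{th:lim} and~\ref{th:half}).

\subsubsection{Constant rate with entanglement}
Two entangled servers reach fidelity $1-\epsilon$ with a download of $3\log d+O_\epsilon(1)$ qubits (Theorem~\ref{th:third}). The upload is independent of $d$, although exponential in $f$. Thus entanglement multiplies the capacity for quantum messages by at least $f/3$.

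Section~\ref{sec:pre} collects standard tools. Section~\ref{sec:sep} treats unentangled servers and Section~\ref{sec:lim} treats limited entanglement. Section~\ref{sec:prot} gives the protocols, and Section~\ref{sec:con} lists what remains open.

\section{Preliminaries}\label{sec:pre}

Logarithms are to base two, $[a]=\{1,\dots,a\}$, and $|A|$ is the dimension of a system $A$. All systems are finite-dimensional. We also write $\psi$ for $|\psi\rangle\langle\psi|$. The symbols $H$, $I$, and $D$ denote von Neumann entropy, mutual information, and relative entropy. Inside $H$ and $I$, a random state stands for its classical description.

\begin{prop}\label{pr:ent}
The following properties hold.

\noindent$(a)$ $D$ does not increase under channels, and $I$ does not increase under local channels.

\noindent$(b)$ $I(A;B|C)\le 2H(B)$.

\noindent$(c)$ $\sum_k I(X_k;A)\le\log|A|$ for independent classical variables $X_k$.

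\noindent$(d)$ $D(\rho\|\sigma)\ge\Tr\rho G-\log\Tr\sigma2^{G}$ for Hermitian $G$.

\noindent$(e)$ If $\epsilon=\frac12\|\rho-\sigma\|_1$, then $\epsilon^2\le D(\rho\|\sigma)$ and
\[
|H(A|B)_\rho-H(A|B)_\sigma|\le2\epsilon\log|A|+2\sqrt\epsilon .
\]
\end{prop}
Property $(d)$ follows by measuring $G$ and applying the classical variational formula. Property $(e)$ consists of Pinsker's inequality and a weakening of Winter's continuity bound \cite{W16}.

A \emph{$T$-design} is a finitely supported distribution on pure states of $\C^d$ for which $\E\,\psi^{\otimes T}$ equals the Haar average. It exists by Carath\'eodory's theorem. For $m\le T$ it satisfies
\begin{equation}
\E\,\psi^{\otimes m}\le\binom{d+m-1}{m}^{-1}\mathsf I\le\frac{m!}{d^m}\,\mathsf I .\label{eq:des}
\end{equation}
Finite weighted unitary $2$-designs exist for the same reason.

For a matrix $\mathsf M$ we put $\kk{\mathsf M}=\sum_{s,t}\mathsf M_{st}|s\rangle|t\rangle$, so that $(\mathsf B\otimes\mathsf C^\top)\kk{\mathsf A}=\kk{\mathsf{BAC}}$. The generalized Pauli matrices are $\mathsf X$ and $\mathsf Z$.

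\section{Optimality of Trivial Protocol for Unentangled Servers}\label{sec:sep}

\subsection{Definition of protocols}

Each of $n$ servers knows the pure states $\bp=(\psi_1,\dots,\psi_f)$ on $\C^d$. They share a state on $S_1\otimes\cdots\otimes S_n$ that is independent of the messages and the queries. For the target index $k$, a protocol has three steps.
\begin{enumerate}
\item \textbf{Query}: The user draws $Q=(Q_1,\dots,Q_n)$ from a distribution on a finite set, depending on $k$, and sends $Q_j$ to Server~$j$.
\item \textbf{Answer}: On query $q_j$, Server~$j$ applies a channel $\mathcal E_j[\bp,q_j]$ from $S_j$ to a system $A_j(q_j)$ and sends this system.
\item \textbf{Reconstruction}: The user applies a channel depending on $(k,q)$ and obtains a state $\rho_Y$ on $Y=\C^d$.
\end{enumerate}
We impose two conditions.
\begin{itemize}
\item \textbf{Correctness}: The protocol has \emph{fidelity} $F$ if $\E_Q\langle\psi_k|\rho_Y|\psi_k\rangle\ge F$ for all $k$ and $\bp$.
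\item \textbf{User secrecy}: For each $j$, the distribution of $Q_j$ does not depend on $k$.
\end{itemize}
The download is
\[
\DC=\sum_{j=1}^n\E\log|A_j(Q_j)| .
\]
A classical bit of an answer counts as a qubit, except in Section~\ref{sec:exact}. The \emph{capacity} is the supremum of $\liminf(\log d)/\DC$ over sequences of protocols with $d\to\infty$ and $F\to1$.

The servers are \emph{unentangled} if the shared state is a mixture of product states. This allows arbitrary shared randomness.

\subsection{Optimality for approximate retrieval}

\begin{theo}\label{th:sep}
A protocol with unentangled servers and fidelity $F$ satisfies, for every integer $M\ge1$,
\begin{equation}
\Big(\frac1f+\frac{2\lceil\log n\rceil}{M}\Big)\DC\ \ge\ F\Big(\log d-\frac{M+1}{2}\Big)-\frac2M .\label{eq:main}
\end{equation}
\end{theo}

We prove two lemmas first. One says that copies of the output carry much information, even if their fidelity is far from one.

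\begin{lemm}\label{le:copies}
Draw $\psi$ from a $t$-design, and let $\sigma_\psi$ be a state on $Y^t=(\C^d)^{\otimes t}$. Let $\psi^{(i)}$ be the projection $\psi$ acting on the $i$-th factor, and put $\bar F=t^{-1}\sum_i\E\Tr\sigma_\psi\psi^{(i)}$. Then
\[
I(\psi;Y^t)\ge t\bar F\log\Big(1+\frac{d}{2t}\Big)-1 .
\]
\end{lemm}
\begin{proof}
Let $x=d/(2t)$ and $G_\psi=\log(1+x)\sum_i\psi^{(i)}$. Then $2^{G_\psi}=(\mathsf I+x\psi)^{\otimes t}$, and \eqref{eq:des} gives
\[
\E\,2^{G_\psi}\le\sum_{m=0}^t\binom tm\frac{x^mm!}{d^m}\,\mathsf I\le\sum_{m\ge0}2^{-m}\,\mathsf I=2\,\mathsf I .
\]
Apply $(d)$ to the joint state of $\psi$ and $Y^t$ and the product of its marginals. Take for $G$ the block-diagonal operator with blocks $G_\psi$.
\end{proof}

The other lemma limits the information in product answers. Its telescoping sum resembles the chain-rule proofs of de Finetti theorems \cite{BH13}. Below, $K$ is a uniformly random target index.

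\begin{lemm}\label{le:add}
Let the messages be independent, with finite support, and let the queries satisfy user secrecy. Suppose that, given $(\bp,q)$, the state on $B=\bigotimes_jB_j(q_j)$ is a product $\bigotimes_j\alpha_j(\bp,q_j)$. Let $B^t$ consist of $t$ copies prepared with the same $(\bp,q)$, and put
\[
J_{k,q}(t)=\frac1tI(\psi_k;B^t),\qquad c=\sum_j\E\log|B_j(Q_j)| .
\]
Then, for any integers $t_0,M\ge1$ and $t_i=2^it_0$,
\[
\frac1M\sum_{i=0}^{M-1}\E J_{K,Q}(t_i)\le\Big(\frac1f+\frac{2\lceil\log n\rceil}{M}\Big)c .
\]
\end{lemm}
\begin{proof}
Fix $k$ and $q$, and define
\[
\Delta(t)=\sum_jH(B_j^t|\psi_k)-H(B^t|\psi_k).
\]
Subadditivity of $H(B^t)$ gives
\begin{equation}
I(\psi_k;B^t)\le\sum_jI(\psi_k;B_j^t)+\Delta(t).\label{eq:split}
\end{equation}

For $L\subset[n]$, let $B_L=\bigotimes_{j\in L}B_j$ and $h_L(t)=H(B_L^t|\psi_k)/t$. Since $\psi_k$ is classical, $0\le h_L(t)\le\log|B_L|$. Split $L$ into disjoint sets $L'$ and $L''$.

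Among $2t$ copies, take the $L'$-part of the first $t$ and the $L''$-part of the last $t$. Given $\bp$, all factors are in a product state. Therefore these systems have the same joint state with $\psi_k$ as $B_{L'}^tB_{L''}^t$. By $(a)$,
\begin{align*}
I(B_{L'}^t;B_{L''}^t|\psi_k)&\le2H(B_L^t|\psi_k)-H(B_L^{2t}|\psi_k)\\
&=2t\,\big(h_L(t)-h_L(2t)\big).
\end{align*}
After division by $t$, the right-hand side telescopes over $t_0,\dots,t_{M-1}$ to at most $2\log|B_L|$.

Now split $[n]$ recursively along a binary tree of depth $\lceil\log n\rceil$. Then $\Delta(t)$ is the sum of these conditional mutual informations over the internal nodes. Each server belongs to at most $\lceil\log n\rceil$ internal nodes, so
\begin{equation}
\sum_{i=0}^{M-1}\frac{\Delta(t_i)}{t_i}\le2\lceil\log n\rceil\sum_j\log|B_j(q_j)| .\label{eq:tel}
\end{equation}

The term $I(\psi_k;B_j^t)$ depends on $q$ only through $q_j$, and $Q_j$ is independent of $K$. By $(c)$, its average over $(K,Q)$ is at most $(t/f)\,\E\log|B_j(Q_j)|$. Divide \eqref{eq:split} by $t$, average over $(K,Q)$ and the $t_i$, and use \eqref{eq:tel}.
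\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sep}]
Draw the messages independently from a $2^M$-design. The fidelity averaged over $\bp$, $K$, and $Q$ is affine in the shared state. Hence some product component of that state has average fidelity at least $F$, and we use this component. The answers now satisfy the hypothesis of Lemma~\ref{le:add} with $c=\DC$.

Let $F_{k,q}$ be the fidelity averaged over $\bp$ only, so that $\E F_{K,Q}\ge F$. Decoding each of $t=2^i$ copies separately, we obtain from $(a)$ and Lemma~\ref{le:copies}
\[
J_{k,q}(t)\ge F_{k,q}\log\Big(1+\frac d{2t}\Big)-\frac1t .
\]
Thus $\E J_{K,Q}(2^i)\ge F(\log d-1-i)-2^{-i}$. Averaging over $0\le i<M$ and applying Lemma~\ref{le:add} with $t_0=1$ gives \eqref{eq:main}.
\end{proof}

\begin{coro}\label{co:cap}
Fix $n$ and $f$. With unentangled servers, the least download at fidelity $F$ lies between $fF\log d-O(\sqrt{\log d})$ and $fF\log d$, uniformly in $F\in[0,1]$. In particular, the capacity is $1/f$.
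\end{coro}
\begin{proof}
For the lower bound, take $M=\lceil\sqrt{\log d}\rceil$. For the upper bound, the user asks Server~1 for all messages with probability $F$, and otherwise asks for nothing.
\end{proof}

Taking $M=\lfloor\log d\rfloor$ instead gives, for fixed $F>0$, fixed $n$, and large $d$,
\begin{equation}
\DC=\Omega\big(\min\{f,\log d\}\cdot\log d\big)\label{eq:logsq}
\end{equation}
uniformly in $f$.

\begin{remark}[Repeating until success]
The model of \cite[Sec.~V-A]{SH21} repeats a step that succeeds with probability $p$ and downloads $c_0$ qubits, and charges $c_0/p$. One such step is a protocol of fidelity $p$, and $c_0\ge\log d$ because the output is a subsystem of the answers. Use Corollary~\ref{co:cap} if $p\ge1/f$, and $c_0\ge\log d$ otherwise. For fixed $n$ and $f$, it follows that $c_0/p\ge f\log d-O(\sqrt{\log d})$ for unentangled servers.
\end{remark}

\begin{remark}[Other communication models]
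A user with quantum queries can hand entanglement to the servers. With one earlier round, the user can create it by entanglement swapping. In either case Theorem~\ref{th:third} gives a download of $O(\log d)$. So the restriction to one round and classical queries cannot be dropped.
\end{remark}

\subsection{Optimality for exact retrieval}\label{sec:exact}

For small $d$ and large $f$, classical PIR applied to rounded descriptions beats the trivial solution. We show that no finite amount of classical information helps when the output must be exact.

Here each server may add to $A_j(q_j)$ a classical string from an arbitrary finite alphabet, which is not counted in $\DC$. We call a set $\mathcal P$ of pure states \emph{Zariski dense} if no nonzero homogeneous polynomial in the amplitudes vanishes on it. Examples are all pure states, the real states, the states with amplitudes of equal modulus, and every infinite set of qubit states.

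\begin{theo}\label{th:exact}
Let $d\ge2$ and let $\mathcal P$ be Zariski dense. If a protocol with unentangled servers and free finite classical answers has fidelity $1$ for all $\bp\in\mathcal P^f$, then $\DC\ge f\log d$.
\end{theo}

As in the no-programming theorem \cite{NC97}, orthogonal outputs force orthogonal inputs. We turn this into a divisibility statement and apply the next lemma. For $k\in[f]$, introduce variables $x_{k,a},y_{k,a}$ with $a\in[d-1]$, and put
\begin{equation}
g_k=x_{k,1}+y_{k,1}+\sum_{a=2}^{d-1}x_{k,a}y_{k,a}.\label{eq:g}
\end{equation}
The \emph{rank} of a power series $\sum c_{\mu\nu}x^\mu y^\nu$ is the rank of the matrix $(c_{\mu\nu})$.

\begin{lemm}\label{le:rank}
For $T\subset[f]$, a nonzero power series divisible by $\prod_{k\in T}g_k$ has rank at least $d^{|T|}$.
\end{lemm}
\begin{proof}
Give the $x$-variables positive weights $w$ that are linearly independent over $\mathbb Q$, with $w(x_{k,a})<w(x_{k,1})$ for $a\ge2$. Put
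\[
w(y_{k,1})=w(x_{k,1}),\quad w(y_{k,a})=w(x_{k,1})-w(x_{k,a})\ \ (a\ge2).
\]
The $y$-weights are also positive and linearly independent, and every $g_k$ is homogeneous. The lowest-weight part of the series is therefore a nonzero polynomial $p$ divisible by $\prod_{k\in T}g_k$.

Let $x^{\mu_1}y^{\nu_1},\dots,x^{\mu_N}y^{\nu_N}$ be the monomials of $p$. Their total weights are equal, and the weight of the $x$-part determines both $\mu_i$ and $\nu_i$. We may thus order them by strictly increasing $x$-weight. For $i<j$, the weight of $x^{\mu_i}y^{\nu_j}$ is below the minimum, so $c_{\mu_i\nu_j}=0$. This triangular submatrix shows that the rank is at least $N$.

The Newton polytope of $g_k$ is a simplex with $d$ vertices. The Newton polytope of $p$ has the product of $|T|$ such simplices as a Minkowski summand. A Minkowski sum has at least as many vertices as each summand, so $N\ge d^{|T|}$.
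\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
\emph{Step 1: an algebraic family of answers.}
Fix a product component of the shared state. For every $j$, $q_j$, and $\bp$, choose a classical answer of positive probability and a unit vector $\alpha_{j,q_j}$ in the support of the accompanying quantum state. The required output is pure, so these choices are still decoded exactly.

The chosen classical answers, for all $(j,q_j)$ together, divide $\mathcal P^f$ into finitely many classes. One class is Zariski dense in the irreducible variety $\mathcal X=(\mathbb P^{d-1})^f$. Over this class, take the Zariski closure of the points $(\bp,(\alpha_{j,q_j})_{j,q_j})$ in a product of projective spaces. Some irreducible component $\mathcal Z$ of the closure projects onto $\mathcal X$.

Let $q$ be a query that can occur for the index $k$. With the classical answers fixed, every Kraus operator $\mathsf D$ of the decoder satisfies $\mathsf D(\bigotimes_j\alpha_{j,q_j})\in\C|\psi_k\rangle$. This is a polynomial condition, so it holds on $\mathcal Z$. Since $\sum\mathsf D^\dagger\mathsf D=\mathsf I$, any two points of $\mathcal Z$ satisfy
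\begin{equation}
\langle\psi_k'|\psi_k\rangle=0\ \Longrightarrow\ \prod_j\langle\alpha'_{j,q_j}|\alpha_{j,q_j}\rangle=0.\label{eq:orth}
\end{equation}

\emph{Step 2: local coordinates.}
By generic smoothness, there is a nonempty Zariski open $\mathcal O\subset\mathcal X$ such that every point of $\mathcal O$ has a smooth preimage in $\mathcal Z$ at which the projection is a submersion. Choose $\bm\xi,\bm\xi'\in\mathcal O$ with $\xi_k\perp\xi_k'$ for all $k$. Such a choice exists because independent Haar-random orthogonal pairs give one almost surely.

For each $k$, use an orthonormal basis starting with $\xi_k,\xi'_k$. Near $\bm\xi$ and $\bm\xi'$, write
\begin{align*}
|\psi_k\rangle&=(1,x_{k,1},x_{k,2},\dots,x_{k,d-1})^\top,\\
\langle\psi_k'|&=(y_{k,1},1,y_{k,2},\dots,y_{k,d-1}).
\end{align*}
Then $\langle\psi_k'|\psi_k\rangle=g_k$. Near the two preimages, $\mathcal Z$ has holomorphic coordinates $(x,u)$ and antiholomorphic coordinates $(y,u')$, respectively. With holomorphic representatives of the vectors, each
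\[
\kappa_{j,q_j}=\langle\alpha'_{j,q_j}|\alpha_{j,q_j}\rangle
\]
is holomorphic in $(x,u,y,u')$.

None of these functions vanishes identically. Indeed, both neighborhoods are Zariski dense in $\mathcal Z$, so the vectors $\alpha_{j,q_j}$ span the same nonzero subspace over each, and this subspace is not orthogonal to itself. Fix $u,u'$ such that the finitely many $\kappa_{j,q_j}$ are all nonzero power series in $(x,y)$. By its definition, $\kappa_{j,q_j}$ has rank at most $|A_j(q_j)|$.

\emph{Step 3: counting.}
The differential of $g_k$ at the origin is nonzero. Hence $g_k$ is prime in the ring of convergent power series, and it divides every series vanishing on $\{g_k=0\}$. Let
\[
T_j(q_j)=\{k: g_k\text{ divides }\kappa_{j,q_j}\}.
\]
The $g_k$ are pairwise non-associate primes, so Lemma~\ref{le:rank} gives $\log|A_j(q_j)|\ge|T_j(q_j)|\log d$.

By \eqref{eq:orth}, when the target is $k$, there is always a server $j$ with $k\in T_j(Q_j)$. Thus $\sum_j\Pr[k\in T_j(Q_j)]\ge1$. By user secrecy, these probabilities can be computed with one distribution of $Q_j$ for all $k$. Summing over $k$ gives $\sum_j\E|T_j(Q_j)|\ge f$.
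\end{proof}

\section{Lower Bound with Limited Entanglement}\label{sec:lim}

We say that the shared state has \emph{entanglement dimension} at most $R$ if it is a mixture of pure states whose local ranks satisfy $r_1\cdots r_n\le R$. For example, two servers with $e$ ebits and shared randomness have entanglement dimension at most $4^e$.

\begin{theo}\label{th:lim}
Fix $n$, $f$, and $\gamma\in[0,1)$. A protocol with fidelity $F$ and entanglement dimension $R\le d^\gamma$ satisfies, as $d\to\infty$,
\[
\DC\ge\big(fF(1-\gamma)-\gamma-o(1)\big)\log d .
\]
\end{theo}

The next lemma shows that entanglement adds almost no information per copy once the number of copies is well above $R$. The last part of its proof is the site-by-site argument behind the quantum Marton inequality \cite{DMTL21}.

\begin{lemm}\label{le:dis}
Let $\Phi$ be a pure state on $\bigotimes_jS_j$ with marginals $\phi_j$, where $|S_j|=r_j$ is the rank of $\phi_j$ and $\prod_jr_j\le R$. Let $\mathsf E_j:S_j\to B_j$ be isometries depending on a finitely supported random $\bp$, and put $c=\sum_j\log|B_j|$. For a state $\omega$ on $\bigotimes_jS_j^{\otimes t}$, let $\chi(\omega)=I(\psi_k;B^t)$ after $\bigotimes_j\mathsf E_j^{\otimes t}$ is applied to $\omega$. If
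\[
\eta=\big(R\log(t+1)/t\big)^{1/4}\le1,
\]
then $\tau=\bigotimes_j\phi_j^{\otimes t}$ satisfies
\[
\chi(\Phi^{\otimes t})\le\chi(\tau)+6n\eta\,t\,(c+1).
\]
\end{lemm}
\begin{proof}
Put $\Lambda=nR\log(t+1)=nt\eta^4$. Let $\sigma$ be the state obtained from $\Phi^{\otimes t}$ when each server independently applies a uniformly random permutation to its $t$ systems. We compare $\Phi^{\otimes t}$ with $\sigma$, and then $\sigma$ with $\tau$.

\emph{Step 1: permuting loses little information.}
Schur--Weyl duality gives
\[
S_j^{\otimes t}=\bigoplus_\lambda N_\lambda(S_j)\otimes P_\lambda ,
\]
where $P_\lambda$ is an irreducible representation of the symmetric group and $\lambda$ has at most $r_j$ rows. Embed this space in $V_j\otimes P_j$, where $V_j=\bigoplus_\lambda N_\lambda(S_j)$ and $P_j=\bigoplus_\lambda P_\lambda$. Embed $B_j^{\otimes t}$ in the same way, restricted to these $\lambda$, with $V_j'$ in place of $V_j$. Permutations then act only on $P_j$, and $\mathsf E_j^{\otimes t}$ acts only as an isometry from $V_j$ to $V_j'$.

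Since $\Phi$ is pure, $r_j\le\prod_{i\ne j}r_i$, and so $r_j^2\le R$. Also,
\[
|V_j|\le\sum_\lambda|N_\lambda(S_j)|^2=\binom{t+r_j^2-1}{t}\le(t+1)^{R}.
\]
Write $V$, $V'$, and $P$ for the collections over all $j$. Then $\log|V|\le\Lambda$, and purity of $\Phi^{\otimes t}$ gives $H(P)=H(V)\le\Lambda$. The joint state of $\psi_k$ and $V'$ is the same for the inputs $\Phi^{\otimes t}$ and $\sigma$. By $(a)$ and $(b)$,
\begin{equation}
\chi(\Phi^{\otimes t})\le I(\psi_k;V')+2H(P)\le\chi(\sigma)+2\Lambda.\label{eq:perm}
\end{equation}

\emph{Step 2: $\sigma$ is weakly correlated.}
By Schur's lemma, $\sigma$ is obtained from the marginal of $\Phi^{\otimes t}$ on $V$ by local channels: each server reads $\lambda$ and prepares the maximally mixed state on $P_\lambda$. The state $\tau$ is the product of the $n$ marginals of $\sigma$. Hence $(a)$ gives
\[
D(\sigma\|\tau)\le\sum_jH(V_j)-H(V)\le\Lambda .
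\]

\emph{Step 3: replacing one system at a time.}
Number the $nt$ input systems by $s$, and write $\tau=\bigotimes_s\tau_s$. The marginal of $\sigma$ on system $s$ is $\tau_s$. Let $\sigma_{\le s}$ be its marginal on the first $s$ systems, and put
\[
\omega_s=\sigma_{\le s}\otimes\tau_{s+1}\otimes\cdots\otimes\tau_{nt}.
\]
Then $\omega_0=\tau$ and $\omega_{nt}=\sigma$. Let $\epsilon_s=\frac12\|\omega_s-\omega_{s-1}\|_1$. By $(e)$ and the chain rule,
\[
\sum_s\epsilon_s^2\le\sum_sD(\sigma_{\le s}\|\sigma_{\le s-1}\otimes\tau_s)=D(\sigma\|\tau)\le\Lambda .
\]

The states $\omega_s$ and $\omega_{s-1}$ agree when system $s$ is discarded. Given $\bp$, the isometries act on each system separately. So the two outputs, taken jointly with $\psi_k$, also agree when the $s$-th output $O$ is discarded, and their trace distance is at most $\epsilon_s$. If $O^c$ denotes the other outputs, only the term
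\[
I(\psi_k;O|O^c)=H(O|O^c)-H(O|O^c\psi_k)
\]
can differ between $\chi(\omega_s)$ and $\chi(\omega_{s-1})$. By $(e)$, it differs by at most $4(c+1)\sqrt{\epsilon_s}$. Jensen's inequality now gives
\[
\chi(\sigma)-\chi(\tau)\le4(c+1)\,nt\Big(\frac{\Lambda}{nt}\Big)^{1/4}=4(c+1)nt\eta .
\]
Add \eqref{eq:perm} and use $\Lambda\le nt\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lim}]
Take $R$ to be an integer, and put
\[
t_0=R\lceil\log d\rceil^2,\quad M=\lceil\sqrt{\log d}\rceil,\quad t_i=2^it_0 .
\]
Draw the messages independently from a $t_M$-design. As before, replace the shared state by a pure component $\Phi$ with average fidelity at least $F$. Restrict each $S_j$ to the support of $\Phi$.

Only finitely many channels $\mathcal E_j[\bp,q_j]$ occur, and the average fidelity is affine in each. We may therefore replace them, one by one, with extreme points of the set of channels. This affects neither the download nor user secrecy. An extreme channel with input dimension $r_j$ has a representation with at most $r_j$ Kraus operators \cite{Choi75}. If we also give its environment to the user, it becomes an isometry into $B_j(q_j)=A_j(q_j)\otimes\C^{r_j}$. The total download is now
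\[
c\le\DC+\gamma\log d .
\]

For every $i<M$, Lemma~\ref{le:copies} gives
\begin{align*}
\E\,\chi(\Phi^{\otimes t_i})/t_i&\ge F(\log d-\log t_0-M)-1\\
&\ge F(1-\gamma)\log d-o(\log d),
\end{align*}
where the expectation is over $(K,Q)$.

The input $\tau$ produces copies of the product answer $\bigotimes_j\mathsf E_j\phi_j\mathsf E_j^\dagger$, to which Lemma~\ref{le:add} applies. Moreover, $\eta^4=O(1/\log d)$ for all $t\ge t_0$. Lemmas~\ref{le:dis} and~\ref{le:add} therefore give
\[
\frac1M\sum_{i=0}^{M-1}\E\,\frac{\chi(\Phi^{\otimes t_i})}{t_i}\le\Big(\frac1f+o(1)\Big)c+o(1).
\]
Comparing the two bounds proves the theorem.
\end{proof}

\section{Two-Server QPIR Protocols with Prior Entanglement}\label{sec:prot}

\subsection{Main theorems and query structure}

Both protocols work for all pure states. We claim user secrecy for them, but not server secrecy.

\begin{theo}\label{th:half}
For all $d\ge2$ and $f$, there is a two-server protocol with fidelity $1/2$ that uses at most $\frac12\log d+1$ ebits and downloads at most $\log d+2$ qubits.
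\end{theo}

Theorem~\ref{th:lim} with $\gamma=1-2\delta$ and $F=1/2$ gives $\DC\ge(\delta f-1-o(1))\log d$ for two servers with $(1/2-\delta)\log d$ ebits. Together, the two theorems establish the threshold stated in the introduction.

\begin{theo}\label{th:third}
For all $d\ge2$, $f$, and $\epsilon>0$, there is a two-server protocol with fidelity $1-\epsilon$ that uses $2\log d+O_\epsilon(1)$ ebits and downloads $3\log d+O_\epsilon(1)$ qubits. These constants do not depend on $f$, and the upload does not depend on $d$. Hence the capacity with entangled servers is at least $1/3$.
\end{theo}

The additive queries used in \cite{SH21} combine commuting unitaries. To handle unitaries that do not commute, we share a whole table, using the group randomization of Kilian \cite{Kil88}.

\begin{lemm}\label{le:table}
Let $\mathcal U$ be a finite set of $r\times r$ unitaries, and let $\delta>0$. For each $k$ there are random tables $\mathsf W,\mathsf W'$ that assign unitaries to the elements of $\mathcal U^f$, with the following properties. Their entries lie in a finite set depending only on $r$ and $\delta$. The distribution of each table separately does not depend on $k$. For all $\bm u=(u_1,\dots,u_f)\in\mathcal U^f$,
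\[
\|\mathsf W(\bm u)\mathsf W'(\bm u)-u_k\|\le\delta .
\]
\end{lemm}
\begin{proof}
Draw independent Haar-random unitaries $\mathsf H(\bm u)$. Each of the tables $(\mathsf H(\bm u))_{\bm u}$ and $(\mathsf H(\bm u)^\dagger u_k)_{\bm u}$ has independent Haar-random entries. Round every entry to a fixed finite $\delta/2$-net of the unitary group by a fixed rule.
\end{proof}

\subsection{Protocol with half an ebit per qubit}

As in superdense coding of quantum states \cite{HHL04}, we approximate a randomly rotated state by a maximally entangled one. Put $r=\lceil\sqrt d\rceil$ and $\delta=1/(8r^2)$. Regard $\C^d$ as a subspace of $\C^r\otimes\C^r$, and let $\mathcal U$ be a finite $\delta$-net of the $r\times r$ unitaries.

\begin{prot}\label{p:half}\leavevmode
\begin{enumerate}
\item \textbf{Query}: The user draws $\Gamma$ from a finite weighted unitary $2$-design on $\C^r\otimes\C^r$, and draws the tables of Lemma~\ref{le:table} independently. Server~1 receives $(\Gamma,\mathsf W)$ and Server~2 receives $(\Gamma,\mathsf W')$.
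\item \textbf{Entanglement Sharing}: The servers share $\kk{\mathsf I}/\sqrt r$.
\item \textbf{Answer}: For each $\ell$, both servers choose the first $u_\ell\in\mathcal U$ maximizing the modulus of the overlap of $\kk{u_\ell}$ with $\Gamma|\psi_\ell\rangle$. They apply $\mathsf W(\bm u)$ and $\mathsf W'(\bm u)^\top$, respectively, and send their systems.
\item \textbf{Reconstruction}: The user applies $\Gamma^\dagger$ and measures the projection onto $\C^d$. On failure, the user outputs a fixed state.
\end{enumerate}
\end{prot}

The following analysis proves Theorem~\ref{th:half}.
\begin{itemize}
\item \textbf{Correctness:} Let $\rho$ be a marginal of $\Gamma|\psi_k\rangle$. The largest overlap of this state with a maximally entangled state is $a=\Tr\sqrt\rho/\sqrt r$. H\"older's inequality gives $(\Tr\sqrt\rho)^2\Tr\rho^2\ge1$, and the design gives $\E\Tr\rho^2=2r/(r^2+1)$. By Jensen's inequality, $\E a^2\ge1/2+1/(2r^2)$. The received state has overlap at least $a-2\delta$, so the fidelity is at least $\E a^2-4\delta\ge1/2$.
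\item \textbf{Secrecy:} The distribution of each query is independent of $k$ by Lemma~\ref{le:table}.
\item \textbf{Communication complexity:} The protocol uses $\log r$ ebits and downloads $2\log r$ qubits, where $r\le2\sqrt d$.
\end{itemize}

\subsection{Protocol with vanishing error}

We combine three observations. The state $|\psi\rangle|\bar\psi\rangle$ is real in a fixed basis. A real vector can be cut into short blocks of nearly equal norm. Finally, anticommuting matrices turn each normalized block into a unitary, as in Zhu's masking of real states \cite{Zhu21}.

\begin{lemm}\label{le:flat}
Let $0<\delta<1/4$ and $b=2\lceil1/\delta\rceil$. There are an integer $m=O_\delta(d)$ and a linear isometry $\mathsf J:\R^{d^2}\to(\R^b)^{m^2}$ such that every unit vector $v$ satisfies
\[
\frac1m\sum_{i=1}^{m^2}\|(\mathsf Jv)_i\|\ge1-2\delta .
\]
\end{lemm}
\begin{proof}
We use Milman's form of Dvoretzky's theorem \cite{MS86}. It states that there is $\kappa(\delta)>0$ with the following property. If a norm $\nu\le\|\cdot\|$ on $\R^N$ has mean $\mu$ on the unit sphere, then $\nu\ge(1-\delta)\mu\|\cdot\|$ on some subspace of dimension at least $\lfloor\kappa\mu^2N\rfloor$.

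Take $N=bm^2$ and $\nu(z)=m^{-1}\sum_i\|z_i\|\le\|z\|$. For a uniformly random unit vector $z$, we have $\E\|z_1\|^2=m^{-2}$ and $\E\|z_1\|^4\le(1+2/b)m^{-4}$. H\"older's inequality gives
\[
\mu=m\,\E\|z_1\|\ge\frac{m\,(\E\|z_1\|^2)^{3/2}}{(\E\|z_1\|^4)^{1/2}}\ge\Big(1+\frac2b\Big)^{-1/2}\ge1-\delta .
\]
The subspace has dimension at least $d^2$ for some $m=O_\delta(d)$.
\end{proof}

We may assume $\epsilon<1$, and we put $\delta=\epsilon/8$. Let $\{\mathsf H_a\}$ be an orthonormal basis of the Hermitian $d\times d$ matrices, and define $v(\psi)_a=\Tr\mathsf H_a\psi$. Then $v(\psi)$ is a real unit vector, and the unitary $|a\rangle\mapsto\kk{\mathsf H_a}$ maps it to $|\psi\rangle|\bar\psi\rangle$.

Let $\mathsf G_1,\dots,\mathsf G_b$ be anticommuting Hermitian unitaries of size $s=2^{b/2}$. For a unit vector $x\in\R^b$, the matrix $\mathsf G(x)=\sum_ax_a\mathsf G_a$ is unitary. The vectors $\kk{\mathsf G_a}/\sqrt s$ are orthonormal.

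Fix a finite $\delta$-net of the unit sphere in $\R^b$, and let $\mathcal U$ be its image under $\mathsf G$. For every message $\ell$ and block $i$, both servers choose by the same rule a net point $x_{\ell,i}$ within $\delta$ of the direction of $(\mathsf Jv(\psi_\ell))_i$. For a zero block they choose a fixed net point. Put
\[
\bm u_i=(\mathsf G(x_{1,i}),\dots,\mathsf G(x_{f,i})).
\]
We identify the block index with $i=(i_1,i_2)\in\mathbb Z_m^2$.

\begin{prot}\label{p:third}\leavevmode
\begin{enumerate}
\item \textbf{Query}: The user sends the tables $\mathsf W,\mathsf W'$ of Lemma~\ref{le:table} to Servers 1 and 2, respectively.
\item \textbf{Entanglement Sharing}: The servers share $m^{-1}\sum_i|i\rangle|i\rangle$ on $A\otimes A'$ and $\kk{\mathsf I}/\sqrt s$ on $B\otimes B'$. Server~1 holds $A$ and $B$.
\item \textbf{Answer}: Controlled on $A$, Server~1 applies $\mathsf W(\bm u_i)$ to $B$, and it sends $A$ and $B$. Controlled on $A'$, Server~2 applies $\mathsf W'(\bm u_i)^\top$ to $B'$. It then applies the unitary
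\[
|i\rangle\mapsto\kk{\mathsf X^{i_1}\mathsf Z^{i_2}}/\sqrt m
\]
from $A'$ to two $m$-dimensional systems $C\otimes C'$, and sends $B'$ and $C$.
\item \textbf{Reconstruction}: Controlled on $A$, the user applies $(\mathsf X^{i_1}\mathsf Z^{i_2})^\dagger$ to $C$ and discards $C$. Let $\mathsf T:\C^{d^2}\to A\otimes B\otimes B'$ be the isometry given by $\mathsf J$ followed by $|i,a\rangle\mapsto|i\rangle\kk{\mathsf G_a}/\sqrt s$. The user applies a channel that inverts $\mathsf T$ on its range, then applies $|a\rangle\mapsto\kk{\mathsf H_a}$, and outputs the first qudit.
\end{enumerate}
\end{prot}

The removal of Server~2's copy of $i$, at half the cost of sending it, is the coherent erasure of Harrow and Shor \cite{HS10}. The following analysis proves Theorem~\ref{th:third}.
\begin{itemize}
\item \textbf{Correctness:} After the user's controlled operation, $C\otimes C'$ is in the state $\kk{\mathsf I}/\sqrt m$ for every $i$. The remaining state is therefore the pure state
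\[
\frac1{m\sqrt s}\sum_i|i\rangle\kk{\mathsf W(\bm u_i)\mathsf W'(\bm u_i)} .
\]
In norm, it is within $\delta$ of $(m\sqrt s)^{-1}\sum_i|i\rangle\kk{\mathsf G(x_{k,i})}$. By Lemma~\ref{le:flat}, the inner product of the latter vector with $\mathsf Tv(\psi_k)$ is
\[
\frac1m\sum_i\big\langle x_{k,i},(\mathsf Jv(\psi_k))_i\big\rangle\ge(1-\delta)(1-2\delta).
\]
The received state thus has overlap at least $1-4\delta$ with $\mathsf Tv(\psi_k)$. Reconstruction maps $\mathsf Tv(\psi_k)$ to $\psi_k$, so the fidelity is at least $(1-4\delta)^2\ge1-\epsilon$.
\item \textbf{Secrecy:} Each server receives one table, whose distribution is independent of $k$.
\item \textbf{Communication complexity:} The download is $3\log m+b$ qubits and the entanglement is $2\log m+b/2$ ebits. The same two tables serve all blocks, so the upload is $2^{O_\epsilon(f)}$ bits for every $d$. Letting $\epsilon\to0$ slowly as $d\to\infty$ gives rate $1/3$.
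\end{itemize}

\section{Conclusion}\label{sec:con}

For one-round QPIR with classical queries in the visible setting, the benefit of replication at large message size comes entirely from entanglement. Unentangled servers have capacity $1/f$, whatever their number, while two entangled servers achieve rate $1/3$. At fidelity $1/2$, two servers need half an ebit per message qubit to make the rate independent of $f$, and this amount suffices. For exact retrieval from unentangled servers, the trivial solution is optimal in every dimension.

Several questions remain. We have not determined the capacity with entanglement, nor the entanglement threshold when the fidelity tends to one; Theorems~\ref{th:lim} and~\ref{th:third} place that threshold between $1/2$ and $2$ ebits per qubit. When $f$ is much larger than $\log d$ and the error is constant, \eqref{eq:logsq} gives only $\Omega(\log^2d)$ for unentangled servers, whereas classical PIR on rounded descriptions downloads $O(d)$ bits. Finally, the threshold protocol uses a very large upload, and we do not know whether the threshold is the same for short queries.

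\end{document}
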